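# BASIC TROUBLESHOOTING WITH A SHARED CALL-SERVICE

Claude

*Autonomous unpublished manuscript*

**Key words:**
Decision-theoretic troubleshooting, call service, PSPACE-completeness, approximation scheme.

**Abstract**
Several independent devices are broken. Each is a basic single-fault troubleshooting model, and one service call, at a fixed fee, repairs all of them. We prove that some optimal strategy tries the actions of every device in the usual ratio order. This gives a polynomial-time algorithm for any fixed number of devices. When the number of devices is part of the input, recognizing an optimal first action is PSPACE-complete, even with two faults and two perfect actions per device. Without the service, the same instances are trivial. We also give a polynomial-time approximation scheme for arbitrary numbers of devices and actions.

## Introduction

Suppose that two printers in an office have stopped. Each of them needs either a restart (cost 1) or a new part (cost 60), with equal probability. For a fee of 70, a technician will repair everything in the office.

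Neither printer alone justifies the call, and repairing them separately costs 62 on average. It is better to restart both and call if both restarts fail, which costs 49.5. The shared fee ties the devices together, because a failure on one changes what is worth doing on the other.

For one device, Lín [11] showed that the call-service option leaves the problem as easy as sorting, contrary to a conjecture of Jensen and Nielsen [8]. We ask whether the option is still harmless when **one call serves several devices**. It turns out that the sorting rule survives inside each device, but deciding how to move between devices is PSPACE-hard. Nevertheless, the optimum can be approximated to any fixed accuracy in polynomial time.

The hardness results for troubleshooting in [12] rely on dependent actions, dependent faults, cost clusters or questions. Our model has none of these. Srinivas [14] solves a model with independent component failures, but without a service option.

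The closest work outside troubleshooting is the following.

- Smirnov, Tsetlin and Zorc [13] study when to abandon a project whose components must all be completed.
- Chawla et al. [1] study the additive Pandora's box, whose value is a sum of separately inspected terms. They bound by 2 the loss from committing to an inspection policy.
- Whittle [15] shows that local policies which are optimal against every outside option remain optimal in a bandit superprocess. That result concerns competing alternatives, whereas we must finish all the devices.
- Our reduction passes through a one-sided form of evaluating a linear threshold function. The usual form is NP-hard and has a 3-approximation, see [3]. For PSPACE-hardness of stochastic packing problems, see [2].

We borrow several tools: amortized prices [4, 9], water filling [1], subset-sum games [5], and Poisson approximation for adaptive problems [6, 10].

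## 1. Problem statement and results

A **device** is a model as in [11], which goes back to [7]. It has actions $A_i$ with costs $c_i>0$ and success probabilities $p_i>0$. The successes are mutually exclusive, so $\sum p_i\le 1$. The sum may be smaller than one, because of imperfect actions or faults that no action addresses. Each action is performed at most once.

There are $m$ independent devices, all broken. Device $j$ has $n_j\ge1$ actions, and $n=\sum n_j$. After an action we see whether its device works. The action $CS$ is always available, costs $C>0$, and repairs all devices. The data are rational numbers written in binary.

DEFINITION. A **strategy** chooses each action from the outcomes seen so far, and ends when all devices work. The least expected cost of a strategy is denoted by $OPT$. The **ratio order** of a device lists its actions by non-increasing $p_i/c_i$, with ties broken in any fixed way.

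THEOREM 1. Some optimal strategy performs the actions of each device in ratio order. Algorithm 1 finds one in $O(n\log n+m\prod_j(n_j+2))$ arithmetic operations. For $m=2$, an optimal strategy can be found in $O(n\log n)$ operations.

**Algorithm 1.**

1. Put the actions of each device in ratio order.
2. Let a state record, for each device, either that it works or how many of its actions have failed.
3. Evaluate the states backwards. In each state choose the best among $CS$ and the next actions of the broken devices.

THEOREM 2. Deciding whether a given action begins some optimal strategy is PSPACE-complete, and computing $OPT$ is PSPACE-hard. Both statements hold even if every device has two faults and one perfect action for each.

THEOREM 3. For every fixed $\varepsilon>0$, a strategy of expected cost at most $(1+\varepsilon)OPT$ can be computed in deterministic polynomial time.

REMARK. Without $CS$, the instances of Theorem 2 are solved by one comparison per device. In this model, therefore, the service option alone causes the increase in complexity that [8] expected for a single device.

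## 2. Proof of Theorem 1

Consider one device, with actions numbered in ratio order. For a set $S$ of failed actions put $R(S)=1-\sum_{i\in S}p_i$. For a sequence $\mathbf a$ of further actions, let $e(S,\mathbf a)$ be the sum of their costs, each multiplied by the probability that $S$ and all its predecessors in $\mathbf a$ fail. For a fee $x\ge0$ define

$$W(S,x)=\min_{\mathbf a}\,\big[e(S,\mathbf a)+xR(S\cup\mathbf a)\big],\qquad W(x)=W(\emptyset,x).$$

Directly from the definition, for $x'\ge x$,

$$W(S,x)\le e(S,\mathbf a)+W(S\cup\mathbf a,x),\qquad W(S,x')\le W(S,x)+(x'-x)R(S).\tag{1}$$

We use the following result of Lín [11, Lemmas 1 and 3]: *for every fee, the minimum defining $W(x)$ is attained by a prefix of the ratio order.* Ties are immaterial, since swapping adjacent actions of equal ratio preserves the cost.

Write $[t]=\{1,\dots,t\}$, $R_t=R([t])$ and $e_t=e(\emptyset,(1,\dots,t))$. Let $t(x)$ be the largest minimizer of $e_t+xR_t$. Then $t(0)=0$, and $t(x)$ is non-decreasing because $R_t$ decreases. With $\vee$ denoting the maximum,

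$$W([t(x_0)],x)=e_{t(x\vee x_0)}-e_{t(x_0)}+xR_{t(x\vee x_0)}.\tag{2}$$

For $x\ge x_0$, this says that a tail of an optimal sequence is optimal. For $x<x_0$, it follows from the case $x=x_0$ and the second inequality in (1).

The values $0=t_0<t_1<\dots<t_b$ of $t(\cdot)$ cut the ratio order into **blocks**. The **price** of block $k$ is the least $x$ with $t(x)=t_k$, denoted by $z_k$. Both $t_{k-1}$ and $t_k$ are minimizers at $z_k$, so

$$e_{t_k}-e_{t_{k-1}}=z_k(R_{t_{k-1}}-R_{t_k}).\tag{3}$$

Let $Z$ be the price of the block containing the successful action, or $\infty$ if there is none. Then

$$W(x)=\mathbb E\min(x,Z),\tag{4}$$

since both sides vanish at $0$ and have right derivative $R_{t(x)}$.

The other devices will be represented by a finite rooted tree. An inner node $v$ has a cost $c_v$ and a random child $v'$, chosen independently of our device. Every node has a number $y_v$, and

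$$y_v\le c_v+\mathbb E\,y_{v'}\ \text{ at inner nodes},\qquad y_v\le C\ \text{ at leaves}.\tag{5}$$

In the **tree game** we start at the root, and at each node we may perform actions of our device. A success at $v$ ends the game with an extra payment $y_v$. Otherwise we pay $c_v$ and move to $v'$, or, at a leaf, we pay $C$ and stop.

LEMMA 1. There is a random variable $\xi\ge0$, depending only on the tree and $C$, such that the least expected cost of the tree game is $y_{\rm root}+\mathbb E\,W(\xi)$. It is attained by performing whole blocks in their order.

Proof: Let $U_v(S)$ be the least expected remaining cost at $v$ after $S$ has failed, multiplied by $R(S)$. By induction from the leaves, we construct $\xi_v$ with

$$U_v(S)\ge R(S)y_v+\mathbb E\,W(S,\xi_v),$$

and we show that whole blocks attain this bound whenever $S=[t(x_0)]$ for some $x_0$.

At a leaf, performing $\mathbf a$ costs $R(S)y_v+e(S,\mathbf a)+(C-y_v)R(S\cup\mathbf a)$. Take $\xi_v=C-y_v$ and use (2).

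At an inner node, let $\Delta=c_v+\mathbb E\,y_{v'}-y_v\ge0$, and let $\xi'$ be $\xi_{v'}$ for the random child $v'$. Choose $\theta\ge0$ with $\mathbb E(\theta-\xi')^+=\Delta$, and set $\xi_v=\xi'\vee\theta$. Suppose that we perform $\mathbf a$ at $v$, and write $S'=S\cup\mathbf a$. By induction and (1), the cost is at least

$$\begin{aligned}R(S)y_v+e(S,\mathbf a)+R(S')\Delta+\mathbb E\,W(S',\xi')&\ge R(S)y_v+e(S,\mathbf a)+\mathbb E\,W(S',\xi_v)\\&\ge R(S)y_v+\mathbb E\,W(S,\xi_v).\end{aligned}$$

If $S=[t(x_0)]$, continue in ratio order to $S'=[t(x_0\vee\theta)]$. Whole blocks then attain the left side by induction, and (2) makes both inequalities tight. ■

Proof (of THEOREM 1): Let $M_k$ be the model in which devices $1,\dots,k$ must be treated in whole blocks, in order. There a block counts as one action, whose cost is its expected cost given that it is reached. We show that $M_k$ and $M_{k-1}$ have the same optimum.

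Follow an optimal deterministic strategy for $M_{k-1}$, answering every action of device $k$ with failure. Its actions on the other devices form a tree. A branch ends when the strategy calls the service or performs an action of device $k$ that cannot fail. Let $y_v$ be the optimal cost in $M_{k-1}$ of repairing the other devices from their state at $v$. Then (5) holds.

The strategy costs at least the value of the tree game. By Lemma 1, that value is attained by a strategy of $M_k$. This proves the first claim, and with it the correctness of Algorithm 1.

By (3), no expected cost in $M_m$ changes if a block is paid for only when it succeeds, and then at its price. Once the next price of a device is at least $C$, every continuation costs at least $C$, so calling is optimal. We may therefore replace $Z$ by $\min(Z,C)$. We arrive at an equivalent **price game**:

- The devices have independent, finitely supported values $Z_j\in(0,C]$.
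- A **step** on device $j$ tests its least possible value $z$ not yet excluded. If $Z_j=z$, the device is repaired and we pay $z$. Otherwise we pay nothing.
- The action $CS$ is available as before.

In the original model, a step of price $C$ is executed as $CS$. The prices come from lower envelopes of lines, so they are computed in $O(n\log n)$ operations.

Now let $m=2$. Never calling costs $Z_1+Z_2$ in the price game, and calling with only one broken device saves nothing. While both devices are broken, a deterministic strategy follows a single path. So it calls, if at all, when the first $s$ steps of device 1 and the first $s'$ steps of device 2 have failed.

Let $P_j(s)$ be the probability that the first $s$ steps of device $j$ fail, and let $M_j(s)$ be the contribution of this event to $\mathbb EZ_j$. The expected saving is

$$\big(M_1(s)-CP_1(s)\big)P_2(s')+P_1(s)M_2(s').$$

For each $s$, maximize it by binary search on the convex hull of the points $(P_2(s'),M_2(s'))$. ■

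We record one more consequence of Lemma 1.

LEMMA 2. In the price game, replacing $Z_j$ by a positive, finitely supported $Z_j'\le Z_j$, independent of the other devices, does not increase $OPT$.

Proof: Every such variable, with values $z_1<z_2<\dots$, belongs to a device. Indeed, take $p_k=\Pr(Z=z_k)$ and $c_k=z_kp_k/\Pr(Z\ge z_k)$. The ratios decrease, and $e_t+xR_t$ has increments $p_k(z_k-x)$, so action $k$ is a block of price $z_k$.

Build the tree of an optimal strategy for device $j$ as above. By Lemma 1 and (4), the tree game is no more expensive with $Z_j'$ than with $Z_j$. ■

## 3. Proof of Theorem 2

We use an auxiliary **covering problem**. Item $i$ has a positive integer size $d_i$ and a cost $c_i>0$, and is present independently with probability $h_i$. Probing it costs $c_i$ and reveals whether it is present. We probe adaptively until the present items found have total size at least a given integer $T\ge1$, or until no item is left. The least expected cost is denoted by $COV$.

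LEMMA 3. A covering instance with all $h_i\in(0,1)$ can be turned in polynomial time into a troubleshooting instance with two faults and two perfect actions per device. Optimal first actions correspond exactly to optimal first probes, and $COV$ can be computed from $OPT$ in polynomial time.

Proof: Let $Q$ be the product of the denominators of the $h_i$. Put $\lambda=1/(4Q\sum c_i)$ and $C=T-\frac12$. Device $i$ has a minor fault, with probability $1-h_i$ and repair cost $\lambda c_i$. It also has a major fault, with probability $h_i$ and repair cost $d_i$. We regard the minor repair as a probe, and its failure as the presence of item $i$.

Let $X$ be the total size of the present items. In every outcome, a strategy pays at least $\min(C,X)$ in addition to its probes. Call it *tight* if it always pays exactly this. Every covering strategy yields a tight one: call if $T$ is reached, and otherwise perform the necessary major repairs.

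A strategy that is not tight overpays by at least $\frac12$ with probability at least $1/Q$. This expected loss exceeds the cost of all probes, so optimal strategies are tight.

A tight strategy never performs a major repair on an unprobed device, since the fault might be minor. It never calls before finding total size $T$, since all unprobed faults might be minor. If it finishes without calling, it has probed every device. Hence it begins with a probe, and its probes solve the covering problem. Therefore

$$OPT=\mathbb E\min(C,X)+\lambda\, COV.$$

Finally, $2Q\,\mathbb E\min(C,X)$ is an integer, so $2Q\lambda\,COV\le\frac12$ is the fractional part of $2Q\cdot OPT$. ■

In a **subset-sum game**, bits $x_1,\dots,x_N$ are chosen in order, each by a prescribed player, $\exists$ or $\forall$. Player $\exists$ moves first and wins if $\sum_\ell a_\ell^{x_\ell}=\tau$, where the $a_\ell^x$ and $\tau$ are given non-negative integers.

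A quantified 3-CNF formula gives such a game in the standard way. Use one decimal digit per clause, and let $a_\ell^x$ have a 1 in the clauses satisfied by $x_\ell=x$. For each clause, append two moves of $\exists$, each adding 0 or 1 to its digit. Put $\tau=33\dots3$.

Thus it is PSPACE-hard to decide whether $\exists$ wins. It is also PSPACE-hard to find the winning first move when exactly one exists. To see this, given a quantified formula $\Psi$, write $\exists x_1(x_1\leftrightarrow\Psi)$ in prenex 3-CNF with $x_1$ first.

Given a game, put

$$G=1+\tau+\sum_\ell(a^0_\ell+a^1_\ell),\qquad \beta=\frac{2^{-N}}{16NG},\qquad K=\frac{2G}{\beta^2},$$

and let $B_\ell=10^{N+1-\ell}G$ and $K_\ell=10^{N+1-\ell}K$. The demand is $T=\tau+\sum_{\ell=1}^{N+1}B_\ell$. The items are as follows, and all the numbers have polynomial length.

| Level | Item | Size | Cost | Presence |
|---|---|---|---|---|
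| move $\ell$ of $\exists$ | $u_\ell^x$, $x=0,1$ | $B_\ell+a_\ell^x$ | $4K_\ell+a_\ell^x$ | $1-\beta$ |
| move $\ell$ of $\forall$ | $u_\ell^1$ | $B_\ell+a_\ell^1$ | $K_\ell$ | $1/2$ |
| move $\ell$ of $\forall$ | $u_\ell^0$ | $B_\ell+a_\ell^0$ | $4K_\ell$ | $1-\beta$ |
| every $\ell\le N$ | $f_\ell$ | $2B_\ell$ | $F_\ell=8K_\ell$ | $1$ |
| $N+1$ | $u_{N+1}$ | $G$ | $K$ | $1$ |
| $N+1$ | $f_{N+1}$ | $2G$ | $F_{N+1}=K+G$ | $1$ |

We call the items $u$ *regular*. Let $s$ be a possible sum of the first $\ell-1$ moves. Subproblem $(\ell,s)$ has the items of levels $\ell,\dots,N+1$ and the demand $\tau-s+\sum_{i\ge\ell}B_i$. Denote its optimum by $V_\ell(s)$. Then $V_{N+1}(s)=K+G\cdot\mathbf 1[s<\tau]$.

The demand of $(\ell,s)$ is positive, and $f_\ell$ alone covers it. For $\ell\le N$ it exceeds $B_\ell$, while the deeper levels have total size at most $\sum_{i>\ell}5B_i<B_\ell$. So a present item of level $\ell$ must be found. Each regular item $u$ of level $\ell\le N$ satisfies

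$$c_u>F_{\ell+1},\qquad c_u+(1-h_u)F_\ell\le5K_\ell<F_\ell-F_{\ell+1}-1.\tag{6}$$

The next lemma says that it does not pay to look at later moves before making earlier ones.

LEMMA 4. Let $\ell\le N$. In subproblem $(\ell,s)$, an optimal strategy probes the two regular items of level $\ell$, in some order, until one is present. If this is $u_\ell^x$, it continues in subproblem $(\ell+1,s+a_\ell^x)$. If both are absent, it probes $f_\ell$. Any other kind of first probe loses at least 1. Moreover, $V_\ell(s)$ varies by at most $G$ as $s$ varies.

Proof: We use downward induction on $\ell$, noting that $V_{N+1}$ varies by at most $G$.

Once $u^x_\ell$ is found, $f_{\ell+1}$ finishes more cheaply than any further probe of level $\ell$. The remaining cost is thus $V_{\ell+1}(s+a_\ell^x)\le F_{\ell+1}$.

Now suppose that only absent regular items of level $\ell$ have been probed so far, possibly none. Let $J$ be the set of unprobed regular items of this level. If $J\neq\emptyset$, probing $f_\ell$ loses at least 1, by (6).

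It remains to exclude a deeper probe. Let $H$ be the least expected cost of finding a present item in $J\cup\{f_\ell\}$. By (6), it is attained with $f_\ell$ last. Let $\varphi\ge\beta^2$ be the probability that no item of $J$ is present, and let $v=\min_xV_{\ell+1}(s+a_\ell^x)$. A strategy of the claimed form costs at most

$$H+(1-\varphi)(v+G).\tag{7}$$

Take a strategy whose next probe is deeper, and keep separate accounts for level $\ell$ and for the deeper levels. Suppose that some item of $J$ is present, and the run probes $f_\ell$ or two present regular items of level $\ell$. In that case, transfer a charge of $F_{\ell+1}$ from the first account to the second.

- Fix the outcomes of the deeper items. The first account has expectation at least $H$. Indeed, by (6), a probe after the first present item costs more than the transfer. Also, probing $f_\ell$ while a regular item is unprobed costs more, even after the transfer, than trying that item and then $f_\ell$.
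- Fix outcomes of level $\ell$ in which some item of $J$ is present. The deeper probes, with $f_{\ell+1}$ added in case of a transfer, cover the smaller demand of the two subproblems $(\ell+1,s+a^x_\ell)$. So the second account has expectation at least $v$.
- If no item of $J$ is present, the second account is at least $K$, because of the first probe.

The total is at least $H+(1-\varphi)v+2G$, which exceeds (7) by at least $G\ge1$.

Finally, for either order of the regular items, the cost is a constant plus a combination of values of $V_{\ell+1}$. The weights are non-negative, independent of $s$, and sum to at most 1. So $V_\ell$ varies by at most $G$. ■

Proof (of THEOREM 2): The problem is in PSPACE, by depth-first evaluation of all histories. The depth is at most $n+1$. The values, multiplied by the probabilities of their histories, have a common denominator of polynomial length.

For hardness, we evaluate the covering instance. At a level of $\forall$, starting with $u_\ell^1$ saves at least $K_\ell>G$ within the level, so it is optimal by Lemma 4. Define $g_{N+1}(s)=G\cdot\mathbf 1[s<\tau]$ and $\alpha_{N+1}=K$. At a level of $\exists$ let

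$$g_\ell(s)=\min_x\big[a_\ell^x+g_{\ell+1}(s+a_\ell^x)\big],\qquad\alpha_\ell=(4+4\beta+8\beta^2)K_\ell+(1-\beta^2)\alpha_{\ell+1},$$

and at a level of $\forall$ let

$$g_\ell(s)=\tfrac12\sum_xg_{\ell+1}(s+a_\ell^x),\qquad\alpha_\ell=(3+4\beta)K_\ell+(1-\tfrac\beta2)\alpha_{\ell+1}.$$

All values of $g_\ell$ and all terms in the minimum lie in $[0,2G]$. Substitute $\alpha_{\ell+1}+g_{\ell+1}$ for $V_{\ell+1}$ in the strategy of Lemma 4. The result is $\alpha_\ell+g_\ell$ with an error of at most $2\beta G$. At a level of $\exists$, this holds for each choice of $x$ separately.

The errors add up to at most $2N\beta G=2^{-N}/8$. Up to this error, the best strategy beginning with $u_1^x$ costs

$$\alpha_1+a_1^x+g_2(a_1^x)=A+\min\mathbb E\big[s-\tau+G\cdot\mathbf 1[s<\tau]\big],$$

where $A=\alpha_1+\tau-\frac12\sum_{\ell\text{ of }\forall}(a_\ell^0+a_\ell^1)$. Here $s$ is the final sum, $\forall$ plays uniformly at random, and the minimum is over the strategies of $\exists$ with $x_1=x$.

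The bracket is 0 if $s=\tau$ and at least 1 otherwise. So the minimum is 0 if $x$ is a winning move, and at least $2^{-N}$ if it is not.

Replace each presence probability 1 by $1-\beta'$, where $\beta'=2^{-N}/(8(3N+2)\sum c_i)$. This changes the cost of any decision tree by at most $2^{-N}/8$. A first probe representing a winning move now gives cost at most $A+\frac14 2^{-N}$. Every other first probe gives at least $A+\frac34 2^{-N}$. Since $A$ is computable in polynomial time, Lemma 3 yields both hardness claims. ■

## 4. Proof of Theorem 3

We work in the price game with $C=1$, and assume that $1/\varepsilon\ge2$ is an integer. It suffices to reach the factor $1+O(\varepsilon)$.

Let $\mu=\sum\mathbb EZ_j$. Every run costs at least $\min(1,\sum Z_j)\ge1-\prod(1-Z_j)$, so

$$OPT\ge1-e^{-\mu}\ge\mu/(1+\mu).$$

If $\mu\le\varepsilon$, never calling is good enough. If $\mu\ge1/\varepsilon$, calling at once is good enough. In the remaining case, $OPT\ge\varepsilon/2$.

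Round every value up to a power of $1/(1+\varepsilon)$. By Lemma 2, applied to the rounded values divided by $1+\varepsilon$, this raises $OPT$ by a factor of at most $1+\varepsilon$. A rounded step is executed as a run of original steps, at no greater cost. From now on we refer to the rounded game, in which $\mu\le L=2/\varepsilon$. Put $\gamma=\varepsilon^2$ and $\zeta=\gamma^2/L^2$.

Call device $j$ **steady** if $\mathbb EZ_j^2\le(\gamma^2/L)\,\mathbb EZ_j$. The sum of the steady values has variance at most $\gamma^2$.

Consider a threshold $0<\eta\le\gamma^2/(2L)$. Values above $\eta$ are **large**, and the others are **small**. Put

$$q_j=\Pr(Z_j>\eta),\qquad a_j=\mathbb E\big[Z_j\mathbf 1[Z_j\le\eta]\big],\qquad\Lambda=L/\eta.$$

Then $\sum q_j\le\Lambda$. Since $\mathbb EZ_j^2\le\eta\,\mathbb EZ_j+q_j$, a device that is not steady has $q_j>0$ and $a_j/q_j\le1/\eta$.

Partition the non-steady devices into **classes** so that, within a class,

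- the ratios $a_j/q_j$ differ by at most $\zeta/\Lambda$, and
- the laws of $Z_j$, given that it is large, differ by at most $\zeta/\Lambda$ in total variation.

The number of possible large values depends only on $\varepsilon$ and $\eta$. So a grid gives at most $\kappa=\kappa(\varepsilon,\eta)$ classes. Choose a rational $\delta=\delta(\varepsilon,\eta)\in(0,\frac12]$ with

$$\kappa\sqrt{\delta\Lambda}\le\eta\zeta,\tag{8}$$

and put $\eta^-=\gamma\delta/\Lambda<\eta$.

Iterating $\eta\mapsto\eta^-$ from $\gamma^2/(2L)$ produces disjoint intervals $(\eta^-,\eta]$. One of the first $L/\gamma$ of them satisfies

$$\sum_j\mathbb E\big[Z_j\mathbf 1[\eta^-<Z_j\le\eta]\big]\le\gamma.\tag{9}$$

Fix this $\eta$. All parameters now lie in a finite set that depends only on $\varepsilon$.

A non-steady device is **heavy** if $q_j>\delta$, and **light** otherwise. There are at most $\Lambda/\delta$ heavy devices, and we remove them from their classes.

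**Algorithm 2.**

1. Form one queue for the steady devices, one for each class, and one for each heavy device. Order each queue arbitrarily.
2. Call a strategy *restricted* if it starts the devices of each queue in order, and never has more than $\Lambda/\delta+\Lambda/\zeta+1$ devices started but unrepaired.
3. Find the best restricted strategy by dynamic programming.

A state consists of the positions in the queues and a bounded list of devices with their next steps. There are $n^{O_\varepsilon(1)}$ states, so the algorithm is polynomial.

LEMMA 5. Some restricted strategy costs at most $OPT+16\gamma$.

Proof: Let $\sigma$ be an optimal deterministic strategy. We run it on virtual devices and imitate it on the real ones. The imitation is randomized, which suffices because it is a mixture of deterministic restricted strategies.

*What $\sigma$ pays for small values.* The **critical step** of a light device $i$ is the first step whose failure raises the conditional probability of a large value above $\delta$. It tests a small value. Let $r_i\le\delta$ be this conditional probability just before the step. All earlier steps fail with probability $q_i/r_i$.

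With probability less than $q_i/\delta$, the critical step fails as well. By (9), the small values beyond the critical steps therefore contribute at most $\gamma+\eta^-\Lambda/\delta=2\gamma$ to $\sum a_i$.

Let $\pi_i$ be the probability, over the other devices, that $\sigma$ reaches the critical step of $i$ when all earlier steps of $i$ are answered with failure. On that event, $\sigma$ pays $Z_i$ whenever $Z_i$ is at most the critical value. So its expected payment for small values of light devices is at least

$$\sum_{i\text{ light}}\pi_ia_i-2\gamma.\tag{10}$$

*The coupling.* Put $w(r)=-\ln(1-r)$. For $r\le\delta$ we have $r\le w(r)\le(1+\delta)r\le2\delta$.

Give each class an independent Poisson process of rate one on $[0,\infty)$. The real devices of the class, in queue order, occupy consecutive intervals of lengths $w(q_j)$, which fill $[0,M)$. A real device is large exactly when its interval contains a point. Its value is then drawn independently from the appropriate conditional law, large or small. This gives the correct distribution.

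Virtual heavy devices are the real ones. Virtual steady devices are independent copies. For virtual light devices, the outcomes before the critical step are drawn independently in advance.

Each class has a pointer $D$, initially 0. When $\sigma$ performs the critical step of a virtual device $i$, advance $D$ by $w(r_i)$.

- If the interval passed contains no point, draw the value of $i$ independently, conditioned on being small and not yet excluded.
- Otherwise $i$ is large. If the first point passed lies in the interval of an unmatched real device $j$, **match** $i$ with $j$. Draw the value of $i$ from $Z_j$ by a maximal coupling of their large laws. If there is no such $j$, draw a large value independently.

The pointer always enters a part of the process that has not affected the virtual run, and each real value is used at most once. So $\sigma$ sees the correct distribution, and its expected cost is $OPT$.

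Let $D^*$ be the sum of $w(r_i)$ over the virtual devices of the class whose steps before the critical one all fail. It is independent of the Poisson process. Always $D\le D^*$, with equality if $\sigma$ finishes without calling.

Both $M$ and $\mathbb ED^*$ lie between $\sum q_i$ and $(1+\delta)\sum q_i$, where the sum is over the class. Also $\operatorname{Var}D^*\le\sum w(r_i)^2q_i/r_i\le4\delta\Lambda$. Hence

$$\mathbb E|D^*-M|\le3\sqrt{\delta\Lambda}.\tag{11}$$

Call the outcome *bad* if one of the following events occurs.

- Some class has a point between $M$ and $D^*$. By (8) and (11), this has probability at most $3\zeta$.
- Some class has two points of $[0,M)$ within distance $2\delta$. This has probability at most $4\delta\Lambda\le4\zeta$.
- A matched pair has different values. The expected number of pairs is at most $\Lambda$, so this has probability at most $\zeta$.
- More than $\Lambda/\zeta$ real light devices are large. This has probability at most $\zeta$.

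Thus $\Pr(\text{bad})\le9\zeta$. In a good outcome, every virtual light device declared large is matched with a real one of equal value. If $\sigma$ does not call, every large real light device is matched as well.

*The real strategy.* To **open** a light device means to perform its steps until it is repaired or known to be large. The real strategy acts as follows.

- It copies the steps of $\sigma$ on heavy devices, and it calls when $\sigma$ calls.
- It opens each light device as soon as the pointer enters its interval. It then samples the Poisson points of that interval, conditionally on what it saw. Points beyond $M$ are sampled freely.
- When $\sigma$ tests a large value $z$ on a matched device, it performs the remaining steps of the real partner up to $z$. It reports success if the partner is repaired.
- If $\sigma$ finishes without calling, it opens the remaining light devices and then repairs the steady ones, one at a time.

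It also calls if a match is missing, if a report is impossible for the virtual device, if it finds more than $\Lambda/\zeta$ large light devices, or if a device is left unrepaired at the end. This strategy is restricted, and in a good outcome it follows the coupling exactly.

*The cost.* In a good outcome, both strategies pay the same for heavy devices, for large values of light devices, and for the call.

To bound the cost of opening, use the full coupling, including its bad outcomes. Count device $j$ as opened if the pointer enters its interval or $\sigma$ finishes without calling. This is decided before $Z_j$ or its interval affects the virtual run. So the expected cost of opening is at most $\sum_ja_j\Pr(j\text{ is opened})$.

In each class, with $D$ denoting the final position of the pointer,

$$\sum_{j\text{ opened}}q_j\le D+\delta+|D^*-M|,\qquad\mathbb ED=\sum_iw(r_i)\frac{\pi_iq_i}{r_i}\le\sum_i\pi_iq_i+\delta\Lambda.$$

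Multiply by the least ratio $a_j/q_j$ of the class, which is at most $1/\eta$, and sum over the classes. The differences between ratios add at most $\zeta$. By (8) and (11), the expected cost of opening is at most

$$\sum_i\pi_ia_i+\zeta+\frac{5\kappa\sqrt{\delta\Lambda}}{\eta}\le\sum_i\pi_ia_i+6\zeta.$$

This exceeds (10) by at most $8\gamma$.

In a good outcome, the real steady values are paid only if $\sigma$ has paid all the virtual ones. The two sums have the same mean and variance at most $\gamma^2$. So the expected excess is at most $2\gamma$.

Finally, the real cost never exceeds $1+\sum Z_j$, whose second moment is at most $(1+L)^2+L\le4L^2$. By the Cauchy–Schwarz inequality, bad outcomes contribute at most $2L\sqrt{9\zeta}=6\gamma$. The total excess is at most $16\gamma$. ■

Proof (of THEOREM 3): Let $OPT$ again denote the optimum before rounding. By Lemma 5, Algorithm 2 returns a strategy of cost at most $(1+\varepsilon)OPT+16\varepsilon^2\le(1+33\varepsilon)OPT$. Rescaling $\varepsilon$ completes the proof. ■

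## Conclusions

A shared service call preserves the ratio order inside each device, yet turns a trivial problem into a PSPACE-complete one. The difficulty disappears if we fix the number of devices or accept a fixed relative error.

Our reduction uses exponentially large numbers, and the exponent of our approximation scheme grows very quickly with $1/\varepsilon$. We do not know whether a fully polynomial scheme exists, or whether the exact problem is fixed-parameter tractable in the number of devices.

## References

[1] CHAWLA, S., CHRISTOU, D., HARLEV, A., SCULLY, Z., *Combinatorial selection with costly information.* arXiv:2412.03860.

[2] DEAN, B. C., GOEMANS, M. X., VONDRÁK, J., *Adaptivity and approximation for stochastic packing problems.* SODA, 2005.

[3] DESHPANDE, A., HELLERSTEIN, L., KLETENIK, D., *Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover.* SODA, 2014. arXiv:1303.0726.

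[4] DUMITRIU, I., TETALI, P., WINKLER, P., *On playing golf with two balls.* SIAM Journal on Discrete Mathematics 16, 2003.

[5] FEARNLEY, J., JURDZIŃSKI, M., *Reachability in two-clock timed automata is PSPACE-complete.* Information and Computation 243, 2015.

[6] FU, H., LI, J., XU, P., *A PTAS for a class of stochastic dynamic programs.* ICALP, 2018.

[7] HECKERMAN, D., BREESE, J., ROMMELSE, K., *Decision-theoretic troubleshooting.* CACM 38, 1995.

[8] JENSEN, F. V., NIELSEN, T. D., *Bayesian Networks and Decision Graphs* (2nd edition). Springer, 2007.

[9] KLEINBERG, R., WAGGONER, B., WEYL, E. G., *Descending price optimally coordinates search.* EC, 2016.

[10] LI, J., YUAN, W., *Stochastic combinatorial optimization via Poisson approximation.* STOC, 2013.

[11] LÍN, V., *Polynomial-time algorithm for basic troubleshooting with call-service.*

[12] LÍN, V., *Decision-theoretic troubleshooting: hardness of approximation.* arXiv:1304.6551.

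[13] SMIRNOV, V., TSETLIN, I., ZORC, S., *Moonshots, monkeys, and pedestals: optimal stopping and prioritization in multi-component projects.* Preliminary working paper, June 2026.

[14] SRINIVAS, S., *A polynomial algorithm for computing the optimal repair strategy in a system with independent component failures.* UAI, 1995.

[15] WHITTLE, P., *Multi-armed bandits and the Gittins index.* Journal of the Royal Statistical Society B 42, 1980.
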